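\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Injection attack detection with secure sensors]{A doubly exponential law for observer-based injection attack detection with secure sensors, and a minimax detector}
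\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how well an observer residual can expose weak injection attacks on a linear Gaussian system. The adversary reads all measurements, alters $n_a$ of them in an arbitrary causal way, and cannot alter the other $n_s\ge1$. Detectability is the smallest peak Kullback-Leibler divergence (KLD), on windows of $\ell$ residual samples, that is compatible with a mean-square impact $\mu$. For almost every plant of order at least $n_a$ and every positive definite impact weight, we prove that each fixed stabilizing observer gain has detectability $O(\mu^{2^d})$ as $\mu\to0$, where $d=\lceil n_a/(\ell n_s)\rceil$. The Kalman gain attains this order, while almost every other stabilizing gain admits an attack with positive impact and zero KLD. For the same plants and weights, we then remove all restrictions on the detector. Over $T\to\infty$ samples, the critical attack energy has order $\sqrt T$, and a semidefinite program gives the exact limit of the minimax miss probability. A backward filter applied to the Kalman residual approaches this limit.
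\end{abstract}

\maketitle

\section{Introduction}
Networked control systems are commonly monitored by comparing the received measurements with the predictions of an observer. The resulting residual is tested one sample at a time or over a short window. Since the observer gain is free, it is natural to choose it so that the least visible harmful attack becomes as visible as possible.

Dong and Teixeira~\cite{DT} formulate this choice as a max-min problem for bias injection attacks (BIAs) on a subset of sensors, with visibility measured by the Kullback-Leibler divergence (KLD) of a single residual sample. They prove that the Kalman gain is optimal at attack onset, and they compute other gains that perform better later on. Two restrictions make their problem tractable: the attack has a prescribed deterministic shape, and the KLD is instantaneous. In this work, we remove the first restriction and determine the cost of the second. An adversary who observes the measurements can conceal an injection behind a much smaller one, conceal that behind a still smaller one, and so on. The number of possible repetitions decides the performance of the observer.

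\subsection{Related work}
KLD-based observer design against BIAs is developed in~\cite{Tosun,DT}. For deterministic attacks the KLD is proportional to the impact, so the gain affects only a constant. For random attacks, Bai et al.~\cite{Bai} characterize stealthiness by the KLD rate of the whole record. Guo et al.~\cite{Guo17,Guo18} construct attacks that transform the innovation and add Gaussian noise, including the sign reversal that preserves its law. Our attacks build on these two devices. Windowed $\chi^2$ tests are analyzed in~\cite{Tunga}.

Secure sensors restrict such attacks, and detectors that use them appear in~\cite{Li,CM}. The closest results are those of Satchidanandan and Kumar~\cite{SK1,SK2} and Mishra et al.~\cite{Mishra}. The former show that an adversary who passes a residual covariance test exactly, in the long run, can distort the state estimate on the securable subspace only by a signal of zero power. The latter bound the estimation error under causal attacks by testing blocks of residuals as long as the plant order. Both use the fact that an adversary cannot correlate its actions with future noise, and so do we. To our knowledge, earlier work has not determined the sharp rate for short windows, its dependence on the observer gain, or the optimal constant over all detectors.

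Exponents of the form $2^{-d}$ are known from Sturm's error bounds for linear matrix inequalities (LMIs)~\cite{Sturm}, where $d$ counts facial reduction steps. Our chain of subspaces is a dynamic counterpart of that procedure. The scale $\sqrt T$ is familiar from covert communication~\cite{Bash}.

\subsection{Main contributions}
We consider $n_a$ compromised sensors and $n_s\ge1$ secure sensors from which the plant is observable. Let $J_\ell(L,\mu)$ be the least peak KLD, on windows of $\ell$ residual samples generated with gain $L$, among causal attacks of impact at least $\mu$. The following statements hold for almost every plant of order at least $n_a$ and every positive definite impact weight. Each is also proved under explicit conditions on the plant.
\begin{itemize}
\item {\bf A limit for every observer:} With $d=\lceil n_a/(\ell n_s)\rceil$, each fixed stabilizing gain satisfies $J_\ell(L,\mu)=O(\mu^{2^d})$ as $\mu\to0$ (Theorem~\ref{thm:attack}). Over $T$ samples, averages of smooth window statistics can miss attacks whose energy is nearly $T^{1-2^{-d}}$ (Proposition~\ref{prop:avg}).
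\item {\bf Sharpness and the role of the Kalman filter:} The Kalman gain attains the order $\mu^{2^d}$ against all causal attacks, including nonlinear and nonstationary ones (Theorems~\ref{thm:kalman} and~\ref{thm:law}). Almost every other stabilizing gain has $J_\ell(L,\mu)=0$ for small $\mu$ (Proposition~\ref{prop:blind}).
\item {\bf An asymptotically minimax detector:} Among all detectors, the critical attack energy has order $\sqrt T$. We obtain the exact limiting trade-off between false alarms and misses from a semidefinite program, together with detectors that approach it (Theorem~\ref{thm:minimax}).
\end{itemize}

Section~\ref{sec:model} states the problem, and Section~\ref{sec:main} proves the law for observers. Section~\ref{sec:det} treats long records and constructs the minimax detector. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. Three longer proofs are placed in Appendix~\ref{sec:app}.

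\paragraph{\bf Notation} The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For symmetric $M$, definite or not, $\|v\|_M^2=v^\top Mv$. The Moore--Penrose inverse is $M^\dagger$. The letter $z$ denotes both a complex variable and the unit \emph{delay}, $(zx)(k)=x(k-1)$, and $Q^*(z)=Q(1/z)^\top$. For a sequence $x$, the vector $x[k]$ stacks $x(k),\dots,x(k+\ell-1)$, and $\rms{x}=\sup_k(\E|x(k)|^2)^{1/2}$. The KLD between the laws of two random vectors is $\cD(\cdot\|\cdot)$, and $\mathsf N$ is the standard normal distribution function. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Constants $c$, and those in $O(\cdot)$, may depend on the plant, the weight, the window length and the detector parameters, including $L$.

\section{Model Description and Problem Statement}\label{sec:model}
This section describes the plant, the adversary and the two design problems.

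\subsection{System model}
As in~\cite{DT}, consider
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+B_\omega\omega(k),\qquad y(k)=Cx(k)+D_\omega\omega(k)+D_aa(k),
\end{equation}
where $x(k)\in\R^{n_x}$, $y(k)\in\R^{n_y}$, and $\omega$ is standard Gaussian white noise. The matrix $D_a$ places the injection $a(k)\in\R^{n_a}$ on the compromised sensors. Let $N$ select the remaining $n_s=n_y-n_a\ge1$ sensors, so that $\ker N=\operatorname{im}D_a$, and put $C_s=NC$.

\begin{assumption}\label{as:1}
The pair $(A,C_s)$ is observable, $D_\omega D_\omega^\top\succ0$, and the filtering Riccati equation has a stabilizing solution.
\end{assumption}

This assumption is in force throughout. Let $K$ be the Kalman predictor gain. Let $\hat x_K$ and $e$ be the state and the innovation of the steady-state Kalman predictor driven by $u$ and the true output $y-D_aa$. The sequence $e$ depends only on $\omega$ and is Gaussian white noise. After a change of output coordinates, we take $e(k)\sim\mathcal N(0,I)$. This changes $D_a$ and $N$, but it preserves their ranks, the identity $\ker N=\operatorname{im}D_a$ and all KLDs.

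The monitor runs the observer
\[
\hat x(k+1)=A\hat x(k)+Bu(k)+Lr(k),\qquad r(k)=y(k)-C\hat x(k).
\]
A gain $L$ is stabilizing if $A_L=A-LC$ is Schur. The difference $\zeta=\hat x_K-\hat x$ obeys
\begin{equation}\label{eq:err}
\zeta(k+1)=A\zeta(k)+Ke(k)-Lr(k),\qquad r(k)=C\zeta(k)+e(k)+D_aa(k).
\end{equation}
These dynamics are in steady state when the attack starts at $k=0$. The attacked residual is $r_a=r_\omega+\delta$, where $r_\omega$ is the stationary attack-free residual and
\[
\delta=\Psi_L(z)a,\qquad \Psi_L(z)=\Phi_L(z)D_a,\qquad \Phi_L(z)=I-zC(I-zA_L)^{-1}L .
\]
For $L=K$ we have $r_\omega=e$. Some results require $A_K$ to be nonsingular. This holds if $A$ is nonsingular and $B_\omega D_\omega^\top=0$, because then $A_K=A(I+PC^\top(D_\omega D_\omega^\top)^{-1}C)^{-1}$, with $P$ the Riccati solution.

\subsection{Attack characterization}
The adversary knows the model and the detector, and it reads $u$ and all true outputs. The secure sensors thus have integrity but no confidentiality. The adversary has no other access to the state or the noise.

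\begin{definition}[Causal attack]
Let $\cF_k$ be generated by $\{e(j):j\le k\}$ and by a source of randomness independent of $\omega$. A causal attack is a sequence such that $a(k)$ is $\cF_k$-measurable and $a(k)=0$ for $k<0$.
\end{definition}

We keep the impact weight $\Gamma=D_a^\top WD_a\succeq0$ of~\cite{DT} and assume $\Gamma\ne0$. The impact and the peak window KLD of an attack are
\[
\mathcal P(a)=\limsup_{k\to\infty}\E\|a(k)\|_\Gamma^2,\qquad \cD_\ell(a)=\sup_{k\in\mathbb Z}\cD\big(r_a[k]\,\|\,r_\omega[k]\big).
\]
The choice $\ell=1$ gives the instantaneous KLD of~\cite{DT}. The supremum credits the monitor with its best instant, whether at onset, during the transient or in steady state. The worst-case detectability is
\[
J_\ell(L,\mu)=\inf\{\cD_\ell(a):a\text{ is causal},\ \mathcal P(a)\ge\mu\}.
\]

\subsection{Problem statement}
\begin{problem}[Detector design against causal attacks]
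(1) Find the best order of $J_\ell(L,\mu)$, as $\mu\to0$, that a fixed stabilizing gain can achieve, and a gain that achieves it. (2) Find the best detector for a long record when its structure is unrestricted.
\end{problem}

Small $\mu$ is the regime that matters for long records, since a weak attack that remains unnoticed for $T$ samples accumulates an energy of about $\mu T$.

\section{Main results}\label{sec:main}
We begin with an integer that counts the possible layers of concealment. Identify a polynomial $\alpha\in\R^{n_a}[z]$ with an injection of finite duration. The Taylor coefficients of $\Psi_L\alpha$ form its effect on the residual.

\begin{definition}[Depth]
Set $\cU_0=\R^{n_y}$. Given $\cU_j$, let $\Pi_j$ be the orthogonal projector onto $\cU_j^\perp$, and define
\begin{align*}
\cA_j&=\{\alpha\in\R^{n_a}[z]:\Pi_j\Psi_L\alpha=0\},\\
\cU_{j+1}&=\{v\in\R^{n_y}:\Psi_L\alpha=v+O(z^\ell)\text{ for some }\alpha\in\cA_j\}.
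\end{align*}
The depth $d_\ell(L)$ is the least $j$ such that $\Gamma\alpha=0$ for all $\alpha\in\cA_j$, or $\infty$ if there is no such $j$.
\end{definition}

The injections in $\cA_j$ move the residual only within $\cU_j$. The subspace $\cU_{j+1}\subseteq\cU_j$ contains the jumps that they can produce with no further effect during the next $\ell-1$ samples.

We use the fact that the kernel of a rational matrix has a polynomial basis matrix with full column rank at $z=0$~\cite{Forney}. Let $V_j$ be such a basis for the kernel of $\Pi_j\Psi_L$, with $\varrho_j\ge0$ columns. Since $\Psi_L(0)=D_a$, the matrix $\Psi_LV_j$ has full column rank at $0$. Hence the first $\ell$ coefficients of $\Psi_LV_j\beta$, as $\beta$ ranges over polynomial vectors, fill a subspace $\mathcal J_j\subseteq\cU_j^\ell$ with
\begin{equation}\label{eq:jets}
\dim\mathcal J_j=\ell\varrho_j,\qquad (v,0,\dots,0)\in\mathcal J_j\ \Longrightarrow\ v\in\cU_{j+1}.
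\end{equation}

\begin{lemma}[Lower bound on the depth]\label{lem:depth}
For every stabilizing $L$, one has $\dim\cU_j\ge n_y-j\ell n_s$ and $d_\ell(L)\ge\lceil\rank\Gamma/(\ell n_s)\rceil$.
\end{lemma}
\begin{proof}
We have $\varrho_j\ge n_a-\rank\Pi_j=\dim\cU_j-n_s$. Thus $\mathcal J_j$ has codimension at most $\ell n_s$ in $\cU_j^\ell$, and~\eqref{eq:jets} gives $\dim\cU_{j+1}\ge\dim\cU_j-\ell n_s$. This proves the first claim and shows that $\varrho_j\ge n_a-j\ell n_s$. If $d=d_\ell(L)$ is finite, then $\Gamma V_d=0$, so $\varrho_d\le n_a-\rank\Gamma$. The second claim follows.
\end{proof}

The next lemma provides a signal that is correlated with just one sample of the current window. Let $\mathcal R_L$ be the reachable subspace of $(A_K,K-L)$. Put
\[
p(k)=\big(\zeta(k+1),r(k),\dots,r(k-\ell+1)\big),
\]
and let $p_\omega(k)$ be its attack-free version, with covariance $\Sigma_p$.

\begin{lemma}[A causal dual sequence]\label{lem:dual}
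Let $L$ be stabilizing, and suppose that $A_K$ is nonsingular or $L=K$. Then $\operatorname{im}\Sigma_p=\mathcal R_L\times\R^{\ell n_y}$. Moreover, a fixed linear function $f(k)$ of $p_\omega(k)$ satisfies
\begin{equation}\label{eq:dual}
\E f(k)r_\omega(k)^\top=I,\qquad \E f(k)r_\omega(k')^\top=0\quad\text{for }k'>k-\ell,\ k'\ne k .
\end{equation}
\end{lemma}
\begin{proof}
Without attack,~\eqref{eq:err} gives
\[
\zeta(k+1)=A_L\zeta(k)+(K-L)e(k)=A_K\zeta(k)+(K-L)r(k).
\]
As $A_L=A_K+(K-L)C$, the covariance of $\zeta$ has range $\mathcal R_L$. So $(\zeta(k-\ell+1),e[k-\ell+1])$ is a nondegenerate Gaussian vector on $\mathcal R_L\times\R^{\ell n_y}$. Replacing the innovations by the residuals is a unit triangular transformation. Replacing $\zeta(k-\ell+1)$ by $\zeta(k+1)$ is then invertible as well, since $A_K$ is a bijection of $\mathcal R_L$. (For $L=K$, $\mathcal R_L=\{0\}$.) This proves the first claim.

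Take $f(k)=[0\ I\ 0\cdots0]\Sigma_p^\dagger p_\omega(k)$, so that $\E f(k)p_\omega(k)^\top=[0\ I\ 0\cdots0]$. This gives~\eqref{eq:dual} for $k'\le k$. For $k'>k$, the residual $r_\omega(k')$ is linear in $\zeta(k+1)$ and in innovations after time $k$, all of which are uncorrelated with $f(k)$.
\end{proof}

\subsection{Detectability limit for an arbitrary observer}
\begin{theorem}[Layered concealment]\label{thm:attack}
Let $L$ be stabilizing, and suppose that $A_K$ is nonsingular or $L=K$. For every integer $1\le d\le d_\ell(L)$, and in particular for $d=\lceil\rank\Gamma/(\ell n_s)\rceil$,
\[
J_\ell(L,\mu)=O\big(\mu^{2^d}\big)\qquad\text{as }\mu\to0 .
\]
The bound is achieved by linear Gaussian attacks.
\end{theorem}
\begin{proof}
We build $a=a_{d-1}+\dots+a_0$ from independent zero-mean layers such that $\delta_j=\Psi_La_j$ takes values in $\cU_j$. Write $\Sigma_j(k,k')=\E\delta_j(k)\delta_j(k')^\top$.

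Choose $\alpha=\sum_i\alpha_iz^i\in\cA_{d-1}$ with $\Gamma\alpha\ne0$. Let $\eta(k)$ be private scalar standard Gaussian white noise for $k\ge0$, and zero for $k<0$. For a small $\sigma>0$, the leading layer is $a_{d-1}=\sigma\alpha(z)\eta$.

If $d\ge2$, let $f^{(1)}=f$ be given by Lemma~\ref{lem:dual}, and let $f^{(2)},\dots,f^{(d-1)}$ be privately generated independent copies of this process. Choose a square matrix $(o_{ji})$ of order $d-1$ whose rows are orthogonal and whose first column consists of ones. The jointly Gaussian processes $f_j=\sum_io_{ji}f^{(i)}$ are mutually uncorrelated, hence independent. Each of them is adapted to $\cF_k$ and satisfies~\eqref{eq:dual}.

By the definition of $\cU_j$, there is a polynomial matrix $E_j$ with columns in $\cA_{j-1}$ such that $\Psi_LE_jv=v+O(z^\ell)$ for all $v\in\cU_j$. For $j=d-1,\dots,1$, define
\[
t_j(k)=\tfrac12\Sigma_j(k,k)f_j(k)+\sum_{i=1}^{\ell-1}\Sigma_j(k,k-i)f_j(k-i),\qquad a_{j-1}=-E_j(z)t_j .
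\]
The coefficients are deterministic and vanish for $k<0$. The layers are therefore independent causal attacks, and $\delta_{j-1}$ takes values in $\cU_{j-1}$.

Since $t_j(k)\in\cU_j$, the vector $\delta_{j-1}(k)$ equals $-t_j(k)$ plus terms that involve $f_j$ only at times up to $k-\ell$. Let $|k-k'|<\ell$. By~\eqref{eq:dual}, $\E\delta_{j-1}(k)r_\omega(k')^\top$ equals $-\Sigma_j(k,k')$ if $k>k'$, half of this if $k=k'$, and zero if $k<k'$. Thus
\[
\E\big[\delta_{j-1}(k)r_\omega(k')^\top+r_\omega(k)\delta_{j-1}(k')^\top\big]=-\Sigma_j(k,k').
\]
The leading layer is independent of $r_\omega$. Summing over the layers, we obtain
\begin{equation}\label{eq:tele}
\E r_a(k)r_a(k')^\top-\E r_\omega(k)r_\omega(k')^\top=\sum_{j=0}^{d-1}\Sigma_j(k,k')-\sum_{j=1}^{d-1}\Sigma_j(k,k')=\Sigma_0(k,k').
\end{equation}

The construction gives $\rms{a_{j-1}}\le c\rms{a_j}^2$. Hence $\rms{a_0}=O(\sigma^{2^{d-1}})$, and $\Sigma_0(k,k')=O(\sigma^{2^d})$ uniformly in time. Both windows are zero-mean Gaussian, and the nominal window has a fixed positive definite covariance. Their KLD is therefore of second order in~\eqref{eq:tele}, so $\cD_\ell(a)=O(\sigma^{2^{d+1}})$. Finally, $\mathcal P(a)\ge c_0\sigma^2$ with $c_0=\sum_i\|\alpha_i\|_\Gamma^2>0$. Taking $\sigma^2=\mu/c_0$ proves the theorem.
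\end{proof}

\begin{remark}[Relation to BIAs]
The KLD estimate holds for any private zero-mean Gaussian $\eta$ with bounded variance that vanishes for $k<0$. In particular, one may take $\eta(k)=\theta(1-(1-\beta)^{k+1})$ with $\theta\sim\mathcal N(0,1)$ and $\beta\in(0,1]$. After dividing $\alpha$ by a power of $1-z$, we have $\alpha(1)\ne0$. The leading layer is then a gradually injected bias with limit $\sigma\theta\alpha(1)$, and the other layers have size $O(\sigma^2)$. The random amplitude is essential, so there is no conflict with the results of~\cite{DT} on deterministic biases.
\end{remark}

For most gains the adversary can do better and leave no trace in any window.

\begin{proposition}[Zero-KLD attacks on retuned observers]\label{prop:blind}
Let $A_K$ be nonsingular and $L$ stabilizing. Suppose that $LD_a\bar a\in\mathcal R_L$ for some $\bar a$ with $\Gamma\bar a\neq0$, and put $\nu=(-LD_a\bar a,D_a\bar a,0,\dots,0)$. Then
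\[
J_\ell(L,\mu)=0\qquad\text{for }0<\mu\le\frac{4\|\bar a\|_\Gamma^2}{\nu^\top\Sigma_p^\dagger\nu}.
\]
Such an $\bar a$ exists for Lebesgue-almost every stabilizing $L$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:dual}, $0\ne\nu\in\operatorname{im}\Sigma_p$. Let $p^-(k)$ be the value that $p(k)$ would take if $a(k)$ were zero, given the earlier injections. For $k\ge0$, inject
\[
a(k)=-2\bar a\,\frac{\nu^\top\Sigma_p^\dagger p^-(k)}{\nu^\top\Sigma_p^\dagger\nu},\qquad\text{which gives}\qquad p(k)=\Big(I-\frac{2\nu\nu^\top\Sigma_p^\dagger}{\nu^\top\Sigma_p^\dagger\nu}\Big)p^-(k).
\]
This reflection preserves $\mathcal N(0,\Sigma_p)$. So does the passage from $p(k-1)$ to $p^-(k)$, which is the nominal transition driven by the independent innovation $e(k)$. By induction, $p(k)\sim\mathcal N(0,\Sigma_p)$ for all $k$. Hence $\cD_\ell(a)=0$, and the impact equals the stated bound.

Since $(A_K,C)$ is observable, each eigenvalue of $A_K$ has geometric multiplicity at most $n_y$. Thus $(A_K,K-L)$ is controllable for some $L$, and therefore for all $L$ outside a proper algebraic set. For these gains $\mathcal R_L=\R^{n_x}$.
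\end{proof}

\subsection{Matching guarantee for the Kalman filter}
For $L=K$, equation~\eqref{eq:err} gives $\zeta(k+1)=A\zeta(k)-K\delta(k)$ and $N\delta=C_s\zeta$. Choose $L_s$ such that $A-L_sC_s$ is nilpotent. Then
\begin{equation}\label{eq:inv}
\zeta(k+1)=(A-L_sC_s)\zeta(k)+(L_sN-K)\delta(k),\qquad D_aa(k)=\delta(k)-C\zeta(k),
\end{equation}
so $\zeta$ and $a$ are finite moving averages of $\delta$.

\begin{theorem}[Exact order for the Kalman gain]\label{thm:kalman}
Let $L=K$ and $d=d_\ell(K)<\infty$. Suppose that
\begin{equation}\label{eq:reg}
\Pi_j\Psi_K(z)\ \text{has constant rank on }|z|=1\quad\text{for each }j=1,\dots,d .
\end{equation}
Then every causal attack with $\cD_\ell(a)\le\epsilon\le1$ satisfies $\sup_k\E\|a(k)\|_\Gamma^2\le c\,\epsilon^{2^{-d}}$. Consequently, $J_\ell(K,\mu)\asymp\mu^{2^d}$ as $\mu\to0$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the second-moment matrix of $r_a[k]$, which is finite because the KLD is finite. A Gaussian law maximizes entropy for a given second moment, so $\tr(\Sigma-I)-\log\det\Sigma\le2\epsilon$. Hence
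\begin{equation}\label{eq:mom}
\big\|\E\,r_a[k]r_a[k]^\top-I\big\|\le c\sqrt\epsilon\qquad\text{for all }k .
\end{equation}
In particular $\rms{\delta}<\infty$, and $\rms{a}<\infty$ by~\eqref{eq:inv}. Put $\rho_j=\rms{\Pi_j\delta}$, so that $\rho_0=0$.

We first show that, for $0\le j\le d$ and every rational $\Lambda$ without poles in $|z|\le1$,
\begin{equation}\label{eq:fact}
\Lambda V_j=0\quad\Longrightarrow\quad\rms{\Lambda a}\le c_\Lambda\rho_j .
\end{equation}
At all but finitely many points of the unit circle, $V_j(z)$ spans the kernel of $\Pi_j\Psi_K(z)$. At those points $\Lambda=\Lambda(\Pi_j\Psi_K)^\dagger\,\Pi_j\Psi_K$. By~\eqref{eq:reg}, which is trivial for $j=0$, the factor $\Lambda(\Pi_j\Psi_K)^\dagger$ is smooth on the circle. The identity therefore holds on the whole circle, and this factor is a two-sided filter with absolutely summable coefficients. Such filters are bounded in $\rms{\cdot}$, which proves~\eqref{eq:fact}.

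Now fix $j<d$. Let the rows of $R(z)=\sum_iR_iz^i$ be a polynomial basis of the left kernel of $\Psi_KV_j$, with $R_0$ of full row rank $n_y-\varrho_j$. Applying~\eqref{eq:fact} to $\Lambda=R\Psi_K$ gives $\rms{R\delta}\le c\rho_j$. Let $\mathbf R$ be the block lower triangular Toeplitz matrix with first block column $R_0,\dots,R_{\ell-1}$. The difference $\mathbf R\delta[k]-(R\delta)[k]$ involves $\delta$ only before time $k$. It is thus $\cF_{k-1}$-measurable and independent of $e[k]$. Since $r_a=e+\delta$,
\[
\E|\mathbf Rr_a[k]|^2-\E|\mathbf Re[k]|^2=\E|\mathbf R\delta[k]|^2+2\,\E\big[(\mathbf Re[k])^\top(R\delta)[k]\big].
\]
By~\eqref{eq:mom} and the Cauchy--Schwarz inequality, $\E|\mathbf R\delta[k]|^2\le c(\sqrt\epsilon+\rho_j)$ for all $k$. Block $0$ of $\mathbf R\delta[k]$ is $R_0\delta(k)$. For $1\le i<\ell$, block $i$ of $\mathbf R\delta[k]$ minus block $i-1$ of $\mathbf R\delta[k+1]$ is $R_i\delta(k)$. Hence $\rms{R_i\delta}^2\le c(\sqrt\epsilon+\rho_j)$ for all $i<\ell$.

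The kernel of $\mathbf R$ contains $\mathcal J_j$ and has dimension $\ell\varrho_j$, so it equals $\mathcal J_j$. By~\eqref{eq:jets}, $\bigcap_{i<\ell}\ker R_i\subseteq\cU_{j+1}$, and thus $|\Pi_{j+1}v|\le c\sum_{i<\ell}|R_iv|$ for all $v$. We conclude that
\[
\rho_{j+1}^2\le c\,(\sqrt\epsilon+\rho_j).
\]
Induction gives $\rho_d^2\le c\,\epsilon^{2^{-d}}$. The first claim is now~\eqref{eq:fact} with $j=d$ and $\Lambda=\Gamma^{1/2}$. The second follows from the first and Theorem~\ref{thm:attack}.
\end{proof}

\subsection{The law for generic plants}
Put $h_0=N$, $h_i=C_sA^{i-1}K$ for $i\geq1$, and
\[
h(z)=\sum_{i\ge0}h_iz^i=N+zC_s(I-zA)^{-1}K,\qquad \cM_i=\bigcap_{m<i}\ker h_m,\qquad \cM_0=\R^{n_y}.
\]
We use the following conditions, which do not involve $\ell$ or $\Gamma$.
\begin{enumerate}
\item[(G1)] The first $n_y$ rows of the stacked matrix $[h_0;h_1;h_2;\cdots]$ are linearly independent.
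\item[(G2)] The matrix $A$ has no eigenvalue on the unit circle, and for each $i\ge1$ the restriction of $h(z)$ to $\cM_i$ has constant rank on that circle.
\item[(G3)] The matrix $A_K$ is nonsingular.
\end{enumerate}
``Almost every plant'' refers to Lebesgue measure on the triples $(A,C,\Omega)$ in the original coordinates, where $\Omega\succ0$ is the joint covariance of $(B_\omega\omega,D_\omega\omega)$.

\begin{lemma}[Genericity]\label{lem:gen}
If $n_x\ge n_a$, almost every plant satisfies Assumption~\ref{as:1} and \textup{(G1)--(G3)}.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\begin{theorem}[Doubly exponential law]\label{thm:law}
Suppose that \textup{(G1)--(G3)} hold and $\Gamma\succ0$. Fix $\ell\ge1$ and put $d=\lceil n_a/(\ell n_s)\rceil$. Then, as $\mu\to0$,
\[
J_\ell(K,\mu)\asymp\mu^{2^d},\qquad J_\ell(L,\mu)=O\big(\mu^{2^d}\big)\quad\text{for every fixed stabilizing }L .
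\]
For almost every stabilizing $L$, $J_\ell(L,\mu)=0$ for all sufficiently small $\mu$. The statement about $K$ does not require \textup{(G3)}.
\end{theorem}
\begin{proof}
The statements about $L$ follow from Theorem~\ref{thm:attack} and Proposition~\ref{prop:blind}. It remains to verify the hypotheses of Theorem~\ref{thm:kalman}, so let $L=K$.

By (G1), $\dim\cM_i=\max\{n_y-in_s,0\}$. Also $h=N\Phi_K^{-1}$, so $h\Psi_K=0$. We show by induction that $\cU_j=\cM_{j\ell}$. Assume this for $j$, and take $\alpha\in\cA_j$. All coefficients of $\Psi_K\alpha$ lie in $\cM_{j\ell}$, and therefore
\begin{equation}\label{eq:shift}
\Big(\sum_{i\ge0}h_{j\ell+i}z^i\Big)\Psi_K(z)\alpha(z)=0 .
\end{equation}
If $\Psi_K\alpha=v+O(z^\ell)$, this gives $v\in\cM_{(j+1)\ell}$. So $\cU_{j+1}\subseteq\cM_{(j+1)\ell}$, and Lemma~\ref{lem:depth} forces equality.

By~\eqref{eq:shift}, the first nonzero coefficient of $\Psi_K\alpha$ lies in $\cM_{j\ell+1}$. For $j=d$ this space is $\{0\}$, so $\cA_d=\{0\}$. Together with Lemma~\ref{lem:depth}, this gives $d_\ell(K)=d$.

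Finally, by (G2), $\Phi_K(z)$ is invertible on the unit circle, and there $\Psi_K(z)$ maps $\mathbb C^{n_a}$ bijectively onto $\ker h(z)$. The kernel of $\Pi_j\Psi_K(z)$ thus has the same dimension as the kernel of $h(z)$ restricted to $\cM_{j\ell}$. This dimension is constant by (G2), which proves~\eqref{eq:reg}.
\end{proof}

\begin{remark}[Design implications and scope]
Window length and secure sensors enter the exponent only through the product $\ell n_s$. Under the hypotheses of Theorem~\ref{thm:law}, the order $\mu^2$ is reached exactly when $\ell n_s\ge n_a$, and longer windows do not improve the order. The constants depend on $L$. We make no claim about gains that vary with $\mu$, or about the best gain at one prescribed value of $\mu$.
\end{remark}

\section{Detector design and residual evaluation}\label{sec:det}
This section considers a record of $T$ samples and the attack energy $\cE_T=\sum_{k=0}^{T-1}\|a(k)\|_\Gamma^2$.

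\subsection{Averaged window statistics}
Averaging a smooth window statistic over the record does not overcome Theorem~\ref{thm:attack}.

\begin{proposition}[Energy hidden from averaged statistics]\label{prop:avg}
Let $L$ and $d$ be as in Theorem~\ref{thm:attack}, and use the attack from its proof with $\mu=\mu_T=o(T^{-2^{-d}})$. Then $\E\cE_T/(\mu_TT)\to1$. For every $C^2$ function $\varphi$ with polynomially bounded second derivatives,
\[
\frac1{\sqrt T}\sum_{k=0}^{T-1}\big(\varphi(r_a[k])-\varphi(r_\omega[k])\big)\to0\qquad\text{in mean square}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

After the usual centering and scaling, the mean $\chi^2$ statistic, the sample covariance and the sample autocovariances at lags below $\ell$ thus have the same limit law with and without the attack. The energy of the attack may be any quantity that is $o(T^{1-2^{-d}})$.

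\subsection{The minimax detector}
From now on $L=K$. A test is any rule, possibly randomized, that raises an alarm on the basis of $\{r(k):k<T\}$. This loses no information, because the Kalman recursion recovers the received measurements from the residual and the inputs issued by the controller. For a false alarm rate (FAR) $\xi\in(0,1)$ and $\lambda>0$, define the minimax miss probability
\[
\beta_T(\xi,\lambda)=\inf_{\text{tests with FAR}\,\le\,\xi}\ \ \sup_{a\text{ causal}}\ \mathbb P\big(\text{no alarm and }\cE_T\ge\lambda\sqrt T\big).
\]

With $B_a=-KD_a$, the effect of the attack is $\zeta(k+1)=A_K\zeta(k)+B_aa(k)$, $\delta=C\zeta+D_aa$. This system is stable, and $D_a$ has full column rank. It has no invariant zeros, since these would be unobservable modes of $(A,C_s)$. Hence the Riccati equation
\begin{gather*}
X=A_K^\top XA_K+C^\top C-K_a^\top R_aK_a,\\
R_a=D_a^\top D_a+B_a^\top XB_a,\qquad K_a=R_a^{-1}(B_a^\top XA_K+D_a^\top C),
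\end{gather*}
has a stabilizing solution $X\succeq0$~\cite[Chapter 21]{ZDG}. In fact $X\succ0$: a vector in $\ker X$ starts a trajectory with $\delta\equiv0$, and is therefore unobservable for $(A,C_s)$.

In the variables $\chi=X^{1/2}\zeta$ and $b=R_a^{1/2}(a+K_a\zeta)$, write the system as
\begin{equation}\label{eq:iso}
\begin{bmatrix}\chi(k+1)\\ \delta(k)\end{bmatrix}=U\begin{bmatrix}\chi(k)\\ b(k)\end{bmatrix},\qquad U=\begin{bmatrix}F&G\\H&D\end{bmatrix},\qquad a(k)=C_a\begin{bmatrix}\chi(k)\\ b(k)\end{bmatrix}.
\end{equation}
Here $F$ is Schur and $G=X^{1/2}B_aR_a^{-1/2}$. The Riccati equation says that $U^\top U=I$.

For symmetric $M$, define
\[
\phi_M(q,g)=\|q\|_M^2-\|q-Gg\|_M^2,\qquad \gamma(M)^2=4\|MG\|_F^2-2\|G^\top MG\|_F^2 .
\]
Both depend on $M$ only through $MG$. Since $\|G\|\le1$, the quadratic form $\gamma(M)^2$ is at least $2\|MG\|_F^2$. The following problem over symmetric $n_x\times n_x$ matrices is therefore a semidefinite program:
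\begin{equation}\label{eq:sdp}
\gamma^*=\inf_{M,Y}\ \gamma(M)\quad\text{s.t.}\quad
\begin{bmatrix}F^\top\\G^\top\end{bmatrix}(M-Y)\begin{bmatrix}F&G\end{bmatrix}+\begin{bmatrix}Y-F^\top MF&0\\0&0\end{bmatrix}\succeq C_a^\top\Gamma C_a .
\end{equation}
Its constraint states that, along~\eqref{eq:iso},
\begin{equation}\label{eq:diss}
\phi_M(\chi(k+1),b(k))\ge\|a(k)\|_\Gamma^2+\|\chi(k+1)\|_Y^2-\|\chi(k)\|_Y^2 .
\end{equation}

Given a feasible $(M,Y)$, the residual is evaluated in three steps.
\begin{enumerate}
\item Starting from $q(T)=0$, run the backward filter
\begin{equation}\label{eq:back}
\begin{bmatrix}q(k)\\g(k)\end{bmatrix}=U^\top\begin{bmatrix}q(k+1)\\r(k)\end{bmatrix},\qquad k=T-1,\dots,0 .
\end{equation}
\item Compute $\cI_T=T^{-1/2}\sum_{k=0}^{T-1}\big(\phi_M(q(k+1),g(k))-\tr G^\top MG\big)$.
\item With $\tau_\xi=\mathsf N^{-1}(1-\xi)$, raise an alarm if $\cI_T>\tau_\xi\gamma(M)$ or $\max_{0\le k<T}|r(k)|>\log T$.
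\end{enumerate}
The form $\phi_M$ is chosen so that the attack is multiplied only by innovations that it has not yet seen. The cancellation used in~\eqref{eq:tele} is then impossible.

\begin{theorem}[Exact asymptotic minimax performance]\label{thm:minimax}
Suppose that $\Gamma\succ0$ and that $KD_a$ has full column rank, as it does under \textup{(G1)}. Then $0<\gamma^*<\infty$ and
\[
\lim_{T\to\infty}\beta_T(\xi,\lambda)=\mathsf N\big(\tau_\xi-\lambda/\gamma^*\big).
\]
For each feasible $(M,Y)$, the FAR of the above test tends to $\xi$, and the upper limit of its worst-case miss probability is at most $\mathsf N(\tau_\xi-\lambda/\gamma(M))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The rank condition cannot be dropped. If $KD_a\bar a=0$ for some $\bar a\ne0$, the adversary can reflect each innovation along $D_a\bar a$ without changing the law of the record.

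\section{Examples}\label{sec:ex}
\subsection{A delay chain}
Let sensor $0$ be secure, let $\Gamma=I$, and let the true outputs be
\[
y_0(k)=e_0(k)+\sum_{i=1}^{n_a}e_i(k-i),\qquad y_i(k)=e_i(k),\quad i=1,\dots,n_a .
\]
A shift register of order $n_a$ realizes this plant, and $h(z)=[1\ z\ \cdots\ z^{n_a}]$. Conditions (G1) and (G2) hold, so $J_1(K,\mu)\asymp\mu^{2^{n_a}}$.

For $n_a=2$ the mechanism can be checked by hand. Put $s=\sqrt{1-\sigma^2}$, and let the compromised sensors report $se_1(k)-\sigma\eta(k-1)$ and $se_2(k)+\sigma\eta(k)$, where $\eta$ is private standard white noise. These reports are also the residuals $r_1(k)$ and $r_2(k)$. The noise $\eta$ cancels in the secure residual:
\[
r_0(k)=e_0(k)+(1-s)\big(e_1(k-1)+e_2(k-2)\big).
\]
In steady state, $r(k)$ has covariance $\operatorname{diag}(1+2(1-s)^2,1,1)$. The impact is $\mu\sim2\sigma^2$, while the instantaneous KLD is only $\sigma^8/16\sim\mu^4/256$ to leading order. A window of length two sees the much larger correlation $\E r_1(k+1)r_2(k)=-\sigma^2$.

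\subsection{The thermal system}
In the six-room model of~\cite{DT}, the rooms form the path $1,5,6,3,4,2$. The matrix $A$ equals $0.9I$ minus $0.1$ times the Laplacian of this path. Its eigenvalues $0.7+0.2\cos(\pi j/6)$, $j=0,\dots,5$, are distinct and nonzero, and the $j$th eigenvector has entry $\cos(\pi j(i-\tfrac12)/6)$ at position $i$. Sensor $4$ averages positions $2$ and $3$. It maps this eigenvector to $\cos(\pi j/3)\cos(\pi j/12)\ne0$, so it observes the plant on its own. The process and measurement noises are independent with positive definite covariances, and $C$ has full row rank. Hence $A_K$ is nonsingular, $K$ has full column rank, and the weight used in~\cite{DT} is positive definite.

Theorems~\ref{thm:attack} and~\ref{thm:minimax} therefore apply to both scenarios studied there. If sensors $1,3,5$ are compromised, every stabilizing gain has $J_1(L,\mu)=O(\mu^4)$. If sensors $1,2,3,5$ are compromised, then $J_1(L,\mu)=O(\mu^{16})$. In the second case, averages of smooth single-sample statistics can miss any energy that is $o(T^{15/16})$, whereas the detector of Section~\ref{sec:det} works at the scale $\sqrt T$. These statements are asymptotic, and we have not evaluated their constants.

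\section{Conclusions}\label{sec:con}
This paper determined the order of detectability of weak causal attacks by observer residuals. For generic plants of order at least $n_a$ and positive definite weights, the best order available to a fixed gain is $\mu^{2^{\lceil n_a/(\ell n_s)\rceil}}$. The Kalman gain attains it, and almost every retuning creates attacks with zero window KLD. The order improves only through longer windows or more secure sensors, and an LMI-designed backward filter approaches the asymptotic minimax performance among all detectors. Open cases include adversaries who read only some of the sensors, plants that violate~\eqref{eq:reg}, and the optimal gain at a fixed impact.

\appendix
\section{Technical Proofs}\label{sec:app}
We use three standard results.

\begin{lemma}[Standard tools]\label{lem:tools}\leavevmode
\begin{enumerate}
\item \textbf{Gaussian Poincar\'e inequality}~\cite{BLM}: If $w$ is a standard Gaussian vector and $\psi$ is $C^1$, then $\operatorname{Var}\psi(w)\le\E|\nabla\psi(w)|^2$.
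\item \textbf{Martingale central limit theorem}~\cite{Bill}: The sum of $T$ stationary ergodic martingale differences of variance $\gamma^2$, divided by $\sqrt T$, converges in law to $\mathcal N(0,\gamma^2)$.
\item \textbf{Strict Kalman--Yakubovich--Popov lemma}~\cite{Rantzer}: Let $F$ be Schur and let $\mathsf Q(\chi,b)$ be a real quadratic form. Suppose that its Hermitian extension is positive whenever $b\ne0$ and $F\chi+Gb=\mathrm e^{\mathrm i\theta}\chi$ for some real $\theta$. Then $\mathsf Q(\chi,b)-\|F\chi+Gb\|_Y^2+\|\chi\|_Y^2$ is positive definite for some real symmetric $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
The conditions are invariant under the normalization of the outputs, so we use the original coordinates. First regard $(A,C,K)$ as free parameters. Observability of $(A,C_s)$, (G1) and (G3) each fail on an algebraic set, and each of these sets is proper. For (G1), let $\mathbf e_i$ be the $i$th unit vector of $\R^{n_x}$, with $\mathbf e_i=0$ for $i>n_x$. Take $C_s$ with rows $\mathbf e_1^\top,\dots,\mathbf e_{n_s}^\top$, take $\mathbf e_i^\top A=\mathbf e_{i+n_s}^\top$, and take $KD_a=[\mathbf e_1\cdots\mathbf e_{n_a}]$. The first $n_a$ rows of $[h_1;h_2;\cdots]D_a$ then form the identity, which gives (G1).

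For (G2), replace $A$ by $tA$ with $t>0$. The spaces $\cM_i$ do not change, and there are only finitely many distinct ones. For $i\ge1$, the restriction of $h(z)$ to $\cM_i$ becomes that of $t^{-1}h(tz)$. A rational matrix has finitely many poles and loses rank at finitely many points, so (G2) fails for only finitely many $t$. The set where (G2) fails is semialgebraic. By Fubini's theorem in polar coordinates for $A$, it is null. Thus the set $\mathcal B$ of triples $(A,C,K)$ that violate any of these conditions is null.

If $(A,C)$ is observable and $\Omega\succ0$, the stabilizing Riccati solution $P$ exists. With $S$ the innovation covariance, the Riccati equation and the formulas for $K$ and $S$ read
\[
\Omega=\begin{bmatrix}K\\I\end{bmatrix}S\begin{bmatrix}K\\I\end{bmatrix}^\top+\begin{bmatrix}P&0\\0&0\end{bmatrix}-\begin{bmatrix}A\\C\end{bmatrix}P\begin{bmatrix}A\\C\end{bmatrix}^\top .
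\]
This defines a polynomial map $(A,C,K,P,S)\mapsto(A,C,\Omega)$ between spaces of equal dimension. It sends the null set $\{(A,C,K)\in\mathcal B\}$ to a null set, and that image contains every observable exceptional plant. The unobservable plants also form a null set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
The leading layer has impact $\mu_T$ after finitely many samples, and the other layers contribute $O(\mu_T^2)$. This proves the claim on the energy.

The expectation of $\varphi$ under a zero-mean Gaussian law is a smooth function of the covariance near any positive definite matrix. By~\eqref{eq:tele}, each summand therefore has mean $O(\mu_T^{2^{d-1}})=o(T^{-1/2})$, uniformly in $k$.

It remains to bound the variance. Write the records of $r_\omega$ and $\delta$ on $\{0,\dots,T+\ell-2\}$ as $\mathbf Xw$ and $\mathbf Yw$, with $w$ standard Gaussian. The processes $r_\omega$ and $f_j$ have bounded spectral densities. Each $\delta_j$ is obtained from $\eta$ or from one of these processes by a banded matrix with entries $O(\sigma)$, followed by a fixed stable filter. Hence $\|\mathbf X\|=O(1)$ and $\|\mathbf Y\|=O(\sigma)$, uniformly in $T$. With $\psi(r)=\sum_{k=0}^{T-1}\varphi(r[k])$, the gradient of $\psi(r_a)-\psi(r_\omega)$ with respect to $w$ is
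\[
\mathbf X^\top\big(\nabla\psi(r_a)-\nabla\psi(r_\omega)\big)+\mathbf Y^\top\nabla\psi(r_a).
\]
Each sample occurs in at most $\ell$ windows. The mean value theorem and Gaussian moment bounds show that this vector has mean square $O(\sigma^2T)=o(T)$. Lemma~\ref{lem:tools}(1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Step 1: the value of~\eqref{eq:sdp}.}
Let $M_0-F^\top M_0F=2I$ and $Y_0=M_0-I$. The left side of the constraint is then the form $|F\chi+Gb|^2+|\chi|^2$. It is positive definite because $G$ has full column rank, so a large multiple $(M_1,Y_1)$ of $(M_0,Y_0)$ is feasible. On the other hand, averaging~\eqref{eq:diss} over a stationary white input $b$ gives $\E\phi_M\ge\E\|a\|_\Gamma^2>0$. This keeps $MG$ away from zero on the feasible set. Thus $0<\gamma^*<\infty$.

\emph{Step 2: the nominal statistic.}
Let $(\bar q,\bar g)$ be the stationary solution of~\eqref{eq:back} driven by $e$, so that $\bar q(k)=\sum_{i\ge0}(F^\top)^iH^\top e(k+i)$. Because $U^\top U=I$, the vector $(\bar q(k),\bar g(k))$ is standard Gaussian, and $\E\bar q(k+1)\bar g(k)^\top=G$. Hence $\bar w(k)=\bar q(k+1)-G\bar g(k)$ is uncorrelated with $\bar g(k)$ and has covariance $I-GG^\top$. For $j<k$, both $\bar w(j)$ and $\bar g(j)$ are linear in $\bar q(k)$ and in innovations before time $k$. It follows that $\bar g(k)$ is independent of $\{\bar w(j)\}_{j\le k}\cup\{\bar g(j)\}_{j<k}$. Now
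\[
\phi_M(\bar q(k+1),\bar g(k))=2\bar g(k)^\top G^\top M\bar w(k)+\bar g(k)^\top G^\top MG\bar g(k).
\]
After subtraction of $\tr G^\top MG$, these terms are stationary ergodic martingale differences with variance
\[
4\tr\big(G^\top M(I-GG^\top)MG\big)+2\|G^\top MG\|_F^2=\gamma(M)^2 .
\]
The statistic $\bar\cI_T$ computed from $(\bar q,\bar g)$ thus has variance $\gamma(M)^2$ and converges in law to $\mathcal N(0,\gamma(M)^2)$.

\emph{Step 3: achievability.}
Fix a feasible $(M,Y)$. All estimates in this step are uniform over causal attacks. Multiplying~\eqref{eq:iso} by $U^\top$ shows that $(\chi,b)$ solves~\eqref{eq:back} with input $\delta$. Therefore $(q,g)$ equals $(\bar q+\chi,\bar g+b)$ plus the geometrically decaying free response from the terminal state $-\bar q(T)-\chi(T)$.

With probability tending to one, $|e(k)|$ and $|\bar q(k)|$ are at most $\log T$ for $0\le k\le T$. Work on this event, and suppose that $|r(k)|\le\log T$ for $0\le k<T$. Then $|\delta(k)|\le2\log T$, and~\eqref{eq:inv} shows that $\chi(k+1)$ and $b(k)$ are $O(\log T)$ for $k<T$. The free response changes $\sqrt T\,\cI_T$ by $O(\log^2T)$, and also $\|\chi(T)\|_Y^2=O(\log^2T)$. Expanding $\phi_M$ and summing~\eqref{eq:diss}, we obtain
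\begin{equation}\label{eq:exp}
\sqrt T\,\cI_T\ge\sqrt T\,\bar\cI_T+\cE_T+2m_T-O(\log^2T),
\end{equation}
where
\[
m_T=\sum_{k=0}^{T-1}\Big(b(k)^\top G^\top M\bar q(k+1)+\chi(k)^\top F^\top MG\bar g(k)\Big).
\]
Here $b(k)$ is $\cF_k$-measurable and multiplies innovations after time $k$, while $\chi(k)$ is $\cF_{k-1}$-measurable and multiplies innovations from time $k$ on. So $m_T=\sum_{i\ge0}\pi(i)^\top e(i)$, with $\pi(i)$ measurable with respect to $\cF_{i-1}$. Since $F$ and $A_K$ are Schur and $\Gamma\succ0$, we have $\sum_i|\pi(i)|^2\le c\,\cE_T$ on every sample path.

For $t>0$, successive conditioning and Fatou's lemma give
\[
\E\exp\Big(-tm_T-\tfrac12t^2\sum_i|\pi(i)|^2\Big)\le1 .
\]
Take $t=T^{-1/4}$. By Markov's inequality, with probability at least $1-1/T$,
\[
2m_T\ge-cT^{-1/4}\cE_T-2T^{1/4}\log T .
\]
By~\eqref{eq:exp}, outside an event of vanishing probability, the absence of an alarm together with $\cE_T\ge\lambda\sqrt T$ implies $\bar\cI_T\le\tau_\xi\gamma(M)-\lambda+o(1)$. Step 2 now gives the bound on the miss probability. Without attack, $\cI_T-\bar\cI_T\to0$ in probability, so the FAR tends to $\xi$. Designing the test for a level $\xi'<\xi$, and letting $\xi'\uparrow\xi$ and $\gamma(M)\downarrow\gamma^*$, we obtain $\limsup_T\beta_T\le\mathsf N(\tau_\xi-\lambda/\gamma^*)$.

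\emph{Step 4: a nearly least favorable leading layer.}
On symmetric matrices modulo those with $MG=0$, the norm $\gamma$ comes from the inner product
\[
\langle M,M'\rangle=2\tr\big[(2G^\top M-G^\top MGG^\top)M'G\big].
\]
Let $\eta$ be a stationary finite moving average of Gaussian white noise, with values in $\R^{n_a}$, and apply $b=\eta$ to~\eqref{eq:iso} in steady state. Define $M_\eta$ by
\begin{equation}\label{eq:riesz}
\langle M_\eta,M'\rangle=\E\phi_{M'}(\chi(k+1),\eta(k))\qquad\text{for all symmetric }M' .
\end{equation}
The set $\mathcal C=\{M_\eta:\E\|a(k)\|_\Gamma^2=1\}$ is convex, because both expectations are linear in the spectral density of $\eta$. We claim that
\begin{equation}\label{eq:duality}
\kappa:=\inf_{M\in\mathcal C}\gamma(M)\le1/\gamma^* .
\end{equation}
We may assume $\kappa>0$. Let $M^\circ$ be the point of least norm in the closure of $\mathcal C$, and put $M=M^\circ/\kappa^2$. Then $\gamma(M)=1/\kappa$, and $\langle M_\eta,M\rangle\ge1$ on $\mathcal C$. By scaling, $\E[\phi_M-\|a\|_\Gamma^2]\ge0$ for every $\eta$. Use Fej\'er kernels to concentrate the spectrum of $\eta$ at frequencies $\pm\theta$ in a prescribed complex direction. This shows that the Hermitian extension of $\phi_M(F\chi+Gb,b)-\|a\|_\Gamma^2$ is nonnegative whenever $F\chi+Gb=\mathrm e^{\mathrm i\theta}\chi$.

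On such pairs,~\eqref{eq:diss} gives $\phi_{M_1}\ge\|a\|_\Gamma^2$. This is positive for $b\ne0$, since $a=0$ would force $\zeta=0$ and $b=0$ by the stability of $A_K$. By Lemma~\ref{lem:tools}(3), $M+\varepsilon M_1$ is feasible, with a suitable $Y$, for every $\varepsilon>0$. Hence $\gamma^*\le1/\kappa$, which is~\eqref{eq:duality}.

\emph{Step 5: its optimal concealment.}
Fix $\eta$ with $\E\|a(k)\|_\Gamma^2=1$, and write $M=M_\eta$. Put $\Upsilon(z)=zH(I-zF)^{-1}$ and $\Theta=D+\Upsilon G$. Then $\delta=\Theta b$, $\bar g=\Theta^*e$ and $\bar q(k+1)=(\Upsilon^*e)(k)$. As a quadratic form in $e$, the sum $\sum_k\phi_M(\bar q(k+1),\bar g(k))$ has the symbol
\[
P_M=\Theta G^\top M\Upsilon^*+\Upsilon MG\Theta^*-\Theta G^\top MG\Theta^* .
\]
Let $\mathbf T(P_M)$ be the block Toeplitz matrix of this symbol with $T$ block rows. All coefficients decay geometrically, so the matrix of the sum over $0\le k<T$ differs from $\mathbf T(P_M)$, padded with zeros, by $O(1)$ in Frobenius norm. A symmetric quadratic form in standard Gaussian variables has variance equal to twice its squared Frobenius norm. Step 2 therefore yields
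\begin{equation}\label{eq:frob}
2\|\mathbf T(P_M)\|_F^2/T\to\gamma(M)^2 .
\end{equation}

Let $S_j=\E\eta(k)\eta(k-j)^\top$ and $S_+(z)=\frac12S_0+\sum_{j\ge1}S_jz^j$, so that $S_\eta=S_++S_+^*$ is the spectral density of $\eta$. Since $\chi(k+1)=\sum_{j\ge0}F^jG\eta(k-j)$, condition~\eqref{eq:riesz} says that $\tr(\Xi M'G)=0$ for all symmetric $M'$, where
\[
\Xi=2G^\top M-G^\top MGG^\top-\tfrac12S_0G^\top-\sum_{j\ge1}S_jG^\top(F^\top)^j .
\]
Thus $G\Xi$ is skew-symmetric. As $G$ has full column rank, $\Xi=ZG^\top$ for a skew-symmetric $Z$. Define
\[
Q=2G^\top M\Upsilon^*-(G^\top MG+S_++Z)\Theta^* .
\]
For $j\ge0$, the part of $z^j\Upsilon^*$ with negative powers of $z$ is $(F^\top)^j\Upsilon^*$. The corresponding part of $Q$ is therefore $(\Xi-ZG^\top)\Upsilon^*=0$. So $Q$ is a polynomial in $z$, and hence a causal filter. By construction,
\begin{equation}\label{eq:cloak}
\Theta S_\eta\Theta^*+\Theta Q+Q^*\Theta^*=2P_M .
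\end{equation}

\emph{Step 6: converse.}
Take $\lambda'>\lambda$ and $\mu=\lambda'/\sqrt T$. Generate $\eta$ privately, and let the attack be given by~\eqref{eq:iso} with
\[
b=\sqrt\mu\,\eta+\mu Q(z)e,
\]
where $\eta$ and $e$ are replaced by zero at negative times. This attack is causal, and $\cE_T/\sqrt T\to\lambda'$ in probability by the ergodic theorem. The record $r(0),\dots,r(T-1)$ is independent of the earlier residuals and is zero-mean Gaussian with covariance $I+\Delta_T$, where $\|\Delta_T\|=O(\mu)$. By~\eqref{eq:cloak} and the geometric decay of all coefficients,
\[
\|\Delta_T-2\mu\mathbf T(P_M)\|_F=O(\mu+\mu^2\sqrt T)\to0 .
\]
With~\eqref{eq:frob}, this gives $\frac12\|\Delta_T\|_F^2\to s^2$, where $s=\lambda'\gamma(M_\eta)$.

Let $\nu_i$ be the eigenvalues of $\Delta_T$, and let $w_i$ be the coordinates of the record in an orthonormal eigenbasis. The log-likelihood ratio is
\[
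\frac12\sum_i\Big(\frac{\nu_iw_i^2}{1+\nu_i}-\log(1+\nu_i)\Big).
\]
Since $\max_i|\nu_i|\to0$, Lyapunov's central limit theorem shows that it converges in law to $\mathcal N(-s^2/2,s^2)$ without attack and to $\mathcal N(s^2/2,s^2)$ under attack. By the Neyman--Pearson lemma, every test with FAR at most $\xi$ raises no alarm with probability at least $\mathsf N(\tau_\xi-s)-o(1)$ under this attack. Also $\mathbb P(\cE_T\ge\lambda\sqrt T)\to1$. Hence $\liminf_T\beta_T\ge\mathsf N(\tau_\xi-\lambda'\gamma(M_\eta))$. Letting $\lambda'\downarrow\lambda$ and using~\eqref{eq:duality}, we obtain $\liminf_T\beta_T\ge\mathsf N(\tau_\xi-\lambda/\gamma^*)$, which matches Step 3.
\end{proof}

\end{document}
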